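# Universality of empirical and Gaussian processes on Lipschitz classes in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\gamma(P)$ be the expected supremum of the $P$-Brownian bridge over the 1-Lipschitz functions on $\mathbb R^d$. For finitely supported $P$, this is the limit of $\sqrt n$ times the expected Wasserstein error of the empirical measure. On the line, $\gamma$ is concave. We show that for $d\ge3$ and every unconditional norm on $\mathbb R^k$ there are finitely supported laws $P_1,\dots,P_k$ such that $\gamma(\sum t_iP_i)$ is arbitrarily close to $\|(\sqrt{t_i})\|$, uniformly in the mixing weights. We deduce that, for $d\geq 3$, the bounded Lipschitz ball can be Donsker for a mixture of laws while being pregaussian for none of them. In these dimensions, therefore, no concave lower semicontinuous functional, such as a moment or a series of Giné–Zinn type, characterizes the Donsker property of that ball.

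## 1. Introduction

For which probability measures $P$ is a given class of smooth functions $P$-Donsker? The question goes back to Strassen and Dudley [16]. Giné and Zinn [11] answered it for the bounded Lipschitz ball on the line, by a series of square roots of probabilities of intervals. Similar series for Hölder classes are due to Arcones [3] and van der Vaart [17], and del Barrio, Giné and Matrán [4] treated unbounded Lipschitz functions on the line. Nickl and Pötscher [15] gave moment conditions for Besov balls. Nickl [14] showed that these are essentially sharp, and that smoothness below $d/2$ rules out laws with regular densities. For Lipschitz functions in dimension $d\ge3$, the problem is thus to decide which irregular laws remain.

The supremum of the empirical process over Lipschitz functions is an optimal matching cost, so the same problem is studied in optimal transport. Upper bounds come from dyadic partitions [10, 18] or from linearizing the transport problem [5, 7]. For general laws, Boedihardjo [6] describes the expected cost up to a power of $\log n$, which does not decide the central limit theorem.

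The series, the moments, and the dyadic and linearized bounds are all *concave* functions of $P$. This reflects the fact that mixing populations increases variances. We show that for $d\ge3$ the true cost has no such structure: as a function of the square roots of the mixing weights, it can approximate any unconditional norm (Theorem 4). We then construct a Donsker law that is missed by every concave lower semicontinuous sufficient condition (Theorem 6 and Corollary 7). The examples are purely atomic, and we do not estimate the number of atoms in Theorem 4. The plane is not treated.

The proof draws on several known ideas. Repeated substitution of a graph for an edge, combined with an increment argument, is familiar from metric embedding theory, see [13]. Stopping the construction of a test function when its slope becomes large goes back to Ajtai, Komlós and Tusnády [1]. Andoni, Naor and Neiman [2] drew graphs in $\mathbb R^3$ to embed snowflaked metrics into $p$-Wasserstein space for $p>1$. Here $p=1$, and the measures to be transported cannot be chosen freely, since their atoms fluctuate independently.

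## 2. Lipschitz classes

We write $|\cdot|$ for the Euclidean norm and for the total mass of a measure. Let $\mathcal L$ be the set of 1-Lipschitz functions on $\mathbb R^d$ that vanish at $0$, and let $\mathcal U$ be the set of 1-Lipschitz functions bounded by $1$. On the unit ball the two classes agree modulo constants. The Wasserstein distance is $W_1(P,Q)=\sup_{f\in\mathcal L}(Pf-Qf)$.

The empirical measure of $n$ independent observations from $P$ is $\mathbb P_n$, and $\mathbb G_P$ is the centred Gaussian process with covariance $\mathrm{Cov}_P(f,g)$. The terms *pregaussian* and *Donsker* are used as in [9]. A norm on $\mathbb R^k$ is *unconditional* if it is invariant under changes of sign of the coordinates.

**Definition 1.** For a compactly supported law $P$, put
$$\gamma(P)=E\sup_{f\in\mathcal L}\mathbb G_P(f),\qquad \gamma^*(P)=\sup_n\sqrt n\,EW_1(\mathbb P_n,P).$$
Let $\mu$ be a finitely supported measure. A *noise with variance $\mu$* is a random functional $W(f)=\sum_vW_vf(v)$, where the $W_v$ are independent and centred and $EW_v^2=\mu(\{v\})$. We denote by $\Gamma(\mu)$ the value of $E\sup_{\mathcal L}W$ for Gaussian noise, and by $\Gamma^*(\mu)$ its supremum over all noises with variance $\mu$.

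**Remark 2.** (i) If $P$ is finitely supported, then $\sqrt n\,EW_1(\mathbb P_n,P)\to\gamma(P)$. Gaussian noise with variance $P$ can be written as $\mathbb G_P(f)+gPf$, with $g$ an independent standard normal variable. Hence $|\Gamma(P)-\gamma(P)|\le\int|x|\,dP$.

(ii) For finitely supported $P$ we also have
$$\gamma^*(P)\le 2(1-e^{-1})^{-1}\Gamma^*(P).$$
Indeed, symmetrization costs a factor $2$. Replacing each symmetrized observation by a Poisson(1) number of independent copies costs a factor $(1-e^{-1})^{-1}$, by Jensen's inequality. The resulting process is a noise with variance $P$.

(iii) For independent Gaussian noises $W_i$ with variances $\mu_i$, we have $\Gamma(\sum s_i^2\mu_i)=E\sup_{\mathcal L}\sum s_iW_i$. This is always an unconditional seminorm in $s$.

(iv) The class $\mathcal U$ lies between multiples of the unit balls of $B^1_{\infty1}(\mathbb R^d)$ and $B^1_{\infty\infty}(\mathbb R^d)$. The latter ball is equivalent to a cube in wavelet coordinates. For compactly supported $P$, it is therefore pregaussian exactly when $\sum_{j,l}2^{-j(1+d/2)}\mathrm{Var}_P(\psi_{jl})^{1/2}$ is finite. This functional is concave in $P$ in every dimension.

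## 3. Main results

We first recall the situation on the line, from [11] and [4].

**Proposition 3.** *Let $d=1$.*

1. *The class $\mathcal U$ is $P$-Donsker if and only if $\sum_{j\in\mathbb Z}P([j,j+1))^{1/2}<\infty$.*
2. *If $P$ has compact support and distribution function $F$, then $\gamma(P)=\sqrt{2/\pi}\int\sqrt{F(1-F)}\,dx$.*

### 3.1. The Gaussian process

The next theorem shows that in three dimensions the constraint in Remark 2(iii) is, up to approximation, the only one. For a probability vector $t$, write $\sqrt t=(\sqrt{t_1},\dots,\sqrt{t_k})$.

**Theorem 4.** *Let $d\ge3$, let $\|\cdot\|$ be an unconditional norm on $\mathbb R^k$, and let $\eta>0$. There are laws $P_1,\dots,P_k$ on $\mathbb R^d$, with disjoint finite supports in $\{|x|\le\eta\}$, such that for every probability vector $t$*
$$\Big|\gamma\Big(\sum_it_iP_i\Big)-\|\sqrt t\|\Big|\le\eta,\qquad \gamma^*\Big(\sum_it_iP_i\Big)\le4\|\sqrt t\|.$$

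*Proof.* Since Lipschitz functions extend from subspaces, we may take $d=3$. Apply Corollary 13 in the Appendix with a small $\eta'$, obtaining measures $\nu_i$. Add to each $\nu_i$ an atom at a new point of $\{|x|\le3\}$, so that its mass becomes $\eta'^2$. This changes $\Gamma(\sum t_i\nu_i)$ and $\Gamma^*(\sum t_i\nu_i)$ by at most $3\sqrt k\,\eta'$.

Let $P_i$ be the image of $\nu_i/\eta'^2$ under $x\mapsto\eta'x$. The two rescalings cancel in $\Gamma$ and in $\Gamma^*$. For small $\eta'$, the claims follow from Remark 2(i) and (ii), because $2(1-e^{-1})^{-1}\sqrt{\pi/2}<4$ and $\|\sqrt t\|$ is bounded away from zero. □

Taking the maximum norm gives the following.

**Corollary 5.** *For $d\ge3$, $k\geq 1$ and $\eta>0$, there are finitely supported laws on $\mathbb R^d$ with*
$$\min_i\gamma(P_i)\ge1-\eta,\qquad \gamma\Big(\frac1k\sum_{i=1}^kP_i\Big)\le\frac1{\sqrt k}+\eta .$$

This is the largest possible failure of concavity. Comparison of covariances shows that, for any compactly supported laws,
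$$\gamma\Big(\sum_it_iP_i\Big)\ge\sup_i\sqrt{t_i}\,\gamma(P_i). \tag{1}$$
Corollary 5 also excludes finite cotype for the transportation cost space over $\mathbb R^3$, with Brownian bridges as the witnessing random vectors. See [8] for background on cotype in such spaces.

### 3.2. The Donsker property

**Theorem 6.** *Let $d\ge3$. There are laws $P^\omega$, carried by a fixed countable compact set $S\subset\mathbb R^d$, and a mixture $P=\int P^\omega d\omega$, such that $\mathcal U$ is $P$-Donsker but is not $P^\omega$-pregaussian for any $\omega$.*

*Proof.* For $m\ge1$, apply Theorem 4 with $k=16^m$, $\eta=2^{-m}$ and the norm $2^{3m/2}\|\cdot\|_\infty$. Call the resulting laws $P_{m,i}$ and their average $\bar P_m$. Then
$$\gamma(P_{m,i})\ge2^{3m/2}-1,\qquad \gamma^*(\bar P_m)\le4\cdot2^{-m/2}.$$
Let $S$ consist of $0$ and all the supports. Let the $\omega_m$ be independent and uniform on $\{1,\dots,16^m\}$, and set
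$$P^\omega=\sum_m2^{-m}P_{m,\omega_m},\qquad P=\sum_m2^{-m}\bar P_m .$$
As $S$ lies in the unit ball, we may work with $\mathcal L$ in place of $\mathcal U$. By (1), $\gamma(P^\omega)=\infty$ for every $\omega$. A sample-bounded Gaussian process has an integrable supremum, so $\mathcal L$ is not $P^\omega$-pregaussian.

Now generate each observation $X_i$ from $P$ by first drawing its label $m_i$. The empirical process is the sum over $m$ of
$$Z_{n,m}(f)=n^{-1/2}\sum_{i\le n}\big(1_{\{m_i=m\}}f(X_i)-2^{-m}\bar P_mf\big).$$
Conditioning on the number of labels equal to $m$, and using $|\bar P_mf|\le2^{-m}$, we obtain
$$E\sup_{\mathcal L}|Z_{n,m}|\le2^{-m/2}\gamma^*(\bar P_m)+2^{-3m/2}\le5\cdot2^{-m}.$$
Thus the tails of the sum over $m$ are small uniformly in $n$. Each partial sum takes values in a fixed finite-dimensional subspace of $\ell^\infty(\mathcal L)$ and satisfies the central limit theorem there. The central limit theorem in $\ell^\infty(\mathcal L)$ follows, see Chapter 10 in [12]. □

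**Corollary 7.** *Let $P$ and $S$ be as constructed in Theorem 6. Let $\Phi$ be a $[0,\infty]$-valued functional on the laws on $S$ that is concave and lower semicontinuous in total variation. Suppose that $\mathcal U$ is $Q$-pregaussian whenever $\Phi(Q)<\infty$. Then $\Phi(P)=\infty$, although $\mathcal U$ is $P$-Donsker.*

*Proof.* In the series defining $P$, replace $\bar P_1,\bar P_2,\dots$ in turn by one of their components. At each step, the current law is the average of its possible successors. By concavity, we can choose a successor without increasing $\Phi$. These laws converge in total variation to some $P^\omega$. Hence $\Phi(P)\ge\Phi(P^\omega)=\infty$. □

The corollary covers all moment conditions, all series $\sum_jc_jQ(A_j)^\alpha$ with $c_j\ge0$ and $0<\alpha\le1$, and all series $\sum_j\mathrm{Var}_Q(g_j)^{1/2}$ with bounded $g_j$. The sets and functions may be chosen to suit $P$. It also shows that if $\mathcal U$, restricted to $S$, is bounded in a Hilbert space with reproducing kernel $k$, then $\int k(x,x)\,dP=\infty$. Criteria that are not concave are not excluded.

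## Appendix A: Technical results

We start from a polytope and convert it, in several steps, into the Lipschitz ball of a finite subset of $\mathbb R^3$. Each step uses many small copies of the preceding object. Within a copy, each point of that object becomes a path. Lipschitz functions are, on average, almost affine over a short span of such a path, but they can be adjusted over a longer span.

**Definition 8.** Let $X$ be a finite set with base point $o$. A *system* on $X$ with $r\ge0$ parameters is a bounded set $K$ of pairs $(f,\theta)\in\mathbb R^X\times\mathbb R^r$, defined by $f(o)=0$ and finitely many inequalities
$$|f(v)-f(w)+\langle p,\theta\rangle|\le\rho,\qquad \rho>0 .$$

A *drawing* in $\mathbb R^j$ consists of positions $x_v\in\mathbb R^j$, with $x_o=0$, and a finite rooted tree whose nodes $\beta$ carry *bags* $V_\beta\subset X$. We require the following:

- the root bag is $\{o\}$, and every other bag meets the bag of its parent $\hat\beta$;
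- the nodes whose bags contain a given $v$ form a nonempty subtree;
- positions are distinct within each bag.

A drawing is identified with the system, without parameters, given by $|f(v)-f(w)|\le|x_v-x_w|$ for distinct $v,w$ in a common bag. It is *increasing* if $V_\beta\supset V_{\hat\beta}$ for every non-root node $\beta$.

**Definition 9.** Let $K$ be a system on $X$ with parameters $(\theta,\vartheta)$, where $\vartheta\in\mathbb R$. Let $K'$ be a system on $X'$ with parameters $\theta$. Suppose we are given a finite set of *cells* $c$, a probability vector $(\pi_c)$, numbers $q_c>0$, distinct non-base points $y$ and $v_c$ ($v\ne o$) of $X'$, and linear maps $f\mapsto(f_c,\vartheta_c)\in\mathbb R^X\times\mathbb R$. We say that $K'$ *imitates $K$ within $\eta$* if the following hold.

**(U)** Every $(f,\theta)\in K'$ satisfies $\sum_c\pi_c\vartheta_c=f(y)$ and
$$\sum_c\pi_c\,\mathrm{dist}\big((f_c,\theta,\vartheta_c),K\big)^2\le\eta^2 .$$

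**(L)** If $(0,\theta,\vartheta)$ and all $(\psi_c,\theta,\vartheta)$ lie in $K$, then some $(f,\theta)\in K'$ satisfies $f(y)=\vartheta$ and $\sum_c\pi_c|f_c-\psi_c|^2\le\eta^2$. Moreover, $(0,\theta,0)\in K$ implies $(0,\theta)\in K'$.

**(N)** For independent centred variables $Z_{c,v}$ of variance at most one,
$$E\sup_{K'}\Big|\sum_{c,v}Z_{c,v}\big(q_cf(v_c)-\pi_cf_c(v)\big)\Big|\le\eta .$$

If $K$ has no parameters, neither has $K'$, and all references to $\theta$, $\vartheta$ and $y$ are omitted.

For a measure $\mu$ on $X\setminus\{o\}$, put $\tilde\mu=\sum_{c,v}q_c^2\mu(\{v\})\delta_{v_c}$. A noise with variance $\tilde\mu+s^2\delta_y$ has the form
$$W'(f)=Yf(y)+\sum_{c,v}q_cW_{c,v}f(v_c),$$
where $EY^2=s^2$, the $W_c$ are noises with variance $\mu$, and all of these are independent. For Gaussian noise $W$ with variance $\mu$, write
$$L_K(\mu,\theta)=E\sup\{W(f):(f,\theta)\in K\}.$$

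**Lemma 10.** *Suppose that $K'$ imitates $K$ within $\eta$, and let $s\geq0$. For every square-integrable random vector $h$,*
$$E\sup_{K'}\big[W'(f)+\langle h,\theta\rangle\big]\le\sum_c\pi_cE\sup_K\big[W_c(\psi)+\langle h,\theta\rangle+Y\vartheta\big]+2\eta\big(|\mu|+s^2+E|h|^2\big)^{1/2}. \tag{2}$$
*If $a\ge0$ and $(0,\theta,\pm a)\in K$, then*
$$L_{K'}(\tilde\mu+s^2\delta_y,\theta)\ge\sqrt{2/\pi}\,as+\tfrac12\sum_\pm L_K\big(\mu,(\theta,\pm a)\big)-2\eta|\mu|^{1/2}. \tag{3}$$

*Proof.* By (N), we may replace $W'(f)$ by $Yf(y)+\sum\pi_cW_c(f_c)$ at a cost of $\eta|\mu|^{1/2}$. Then (2) follows from (U) and the Cauchy–Schwarz inequality. For (3), apply (L) with $\vartheta=a\,\mathrm{sign}\,Y$, and with $\psi_c$ maximizing $W_c$ on the corresponding section of $K$. □

**The substitution scheme.** All our imitations are built in the same way. We choose $\delta$ small and then an integer $M$ large, and set
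$$\varepsilon=(\delta M)^{-1/2},\qquad\tau=\delta^{1/4}.$$
Constants $C$ and $R$ depend only on the system or drawing being imitated.

A *gadget* is a finite graph whose vertices $u$ have heights $z(u)\in[0,1]$. It has two *poles*, at heights $0$ and $1$, and a marked vertex $v^*$ for each $v\in X\setminus\{o\}$. Its edges, called *wires*, have height differences $\ell_e>0$. They carry an upward flow $w_e>0$ of total strength one from pole to pole, so that $\sum w_e\ell_e=1$. Put
$$\mathcal E(\varphi)=\delta^{-1}\sum_ew_e|\nabla_e\varphi|^2/\ell_e .$$

Start with a single wire of length one and mass one, from the new base point to $y$, and perform $M$ rounds. In each round, the current wires are first divided into cells, in a way specified below. A cell $c$ is a wire with endpoints $c^-,c^+$, length $\lambda_c$ and mass $m_c$. Each cell is then replaced by a copy of the gadget with poles $c^\pm$. The new wires have lengths $\lambda_c\ell_e$ and masses $m_cw_e\ell_e$. The set $X'$ consists of all vertices created, and the cells of all rounds are used in Definition 9.

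For $f$ on $X'$, define the slope $\vartheta_c=(f(c^+)-f(c^-))/\lambda_c$. Define $\varphi_c$ on the gadget by
$$f(u_c)=f(c^-)+\lambda_c\big(z(u)\vartheta_c+\varepsilon\varphi_c(u)\big),$$
where $u_c$ is the copy of $u$. Since $\varphi_c$ vanishes at the poles and $w$ is a flow, the slopes of the new wires in $c$, weighted by mass, have
$$\text{mean }\vartheta_c\quad\text{and variance }\ \mathcal E(\varphi_c)/M. \tag{4}$$

Let $v_c$ be the copy of $v^*$, and set
$$f_c(v)=\varphi_c(v^*),\qquad f_c(o)=0,\qquad\pi_c=m_c/M,\qquad q_c=\pi_c/(\varepsilon\lambda_c).$$
Then
$$q_cf(v_c)-\pi_cf_c(v)=\pi_c\,\frac{f(c^-)+\lambda_cz(v^*)\vartheta_c}{\varepsilon\lambda_c}. \tag{5}$$

To *duplicate* a wire means to replace it by $B$ cells that have its endpoints and share its mass equally. The fraction in (5) is the same for these cells, and in our constructions it is bounded on $K'$ independently of $B$. The average of $B$ independent variables $Z_{c,v}$ has $L^2$ norm at most $B^{-1/2}$. Hence (N) holds if all cells are obtained by duplication, with $B$ large enough in each round.

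Two adjustments will be made without further comment. If $1-\delta\le\sum\pi_c\le1$, we normalize $\pi_c$ and $q_c$ by a common factor. If (L) is proved with $(1+C\tau)K'$ in place of $K'$, we replace $K'$ by this multiple, which for a drawing means dilating the positions. Neither adjustment affects the convergence of the errors to zero as $\delta\to0$.

**Lemma 11.** *Let $\eta>0$.*

*(a) Every system with $r\ge1$ parameters is imitated within $\eta$ by a system with $r-1$ parameters.*

*(b) Every system without parameters, on at least two points, is imitated within $\eta$ by a drawing in $\mathbb R$.*

*Proof.* (a) For each defining inequality
$$|f(v)-f(w)+\langle p,\theta\rangle+p'\vartheta|\le\rho,$$
choose a height $z$ and create the vertices $u=(z+\varepsilon p',v)$ and $u'=(z,w)$. Call this pair a *rung*. For each $v\ne o$, choose a further height $z$ and create $v^*=(z,v)$. The chosen heights are distinct and lie in the open interval of length $\delta^2$ centred at $1/2$. For large $M$, the shifted heights lie there too.

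The *line* of $v$ joins the poles through the vertices labelled $v$, in order of height. It carries flow $\delta^2$ if $v\ne o$, and the line of $o$ carries the rest. In each round, cells are obtained by duplicating the current wires.

Let $R=\max_K|\vartheta|$. Define $K'$ by requiring that all wires have slope at most $R$ in absolute value, and that for every rung in every cell
$$|f(u_c)-f(u'_c)+\varepsilon\lambda_c\langle p,\theta\rangle|\le\varepsilon\lambda_c\rho .$$
The last inequality is equivalent to
$$|\varphi_c(u)-\varphi_c(u')+\langle p,\theta\rangle+p'\vartheta_c|\le\rho. \tag{6}$$

Let $(f,\theta)\in K'$. By (4), $\sum\pi_c\vartheta_c=f(y)$ and $\sum\pi_c\mathcal E(\varphi_c)\le R^2$. By the Cauchy–Schwarz inequality, $\varphi_c$ oscillates by at most $(2\delta\mathcal E(\varphi_c))^{1/2}$ on the interior vertices of each line, and on the whole line of $o$. Together with (6), this gives
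$$(f_c,\theta,\vartheta_c)\in\big(1+C\sqrt{\delta\mathcal E(\varphi_c)}\big)K .$$
Thus $K'$ is bounded, and (U) holds with error $C\sqrt\delta$.

For (L), construct $f$ round by round, starting from $f(y)=\vartheta$. If $|\vartheta_c-\vartheta|\le\tau$, let $\varphi_c$ equal $\psi_c(v)$ on the interior vertices of the line of $v$. Otherwise call $c$ exceptional and let $\varphi_c=0$. In both cases $\mathcal E(\varphi_c)\le C\delta$, and all slopes stay within $\tau+C\varepsilon\le2\tau$ of $\vartheta$. Therefore $(f,\theta)\in(1+C\tau)K'$.

By (4), the slopes in any round have variance at most $C\delta$. The exceptional cells thus have total weight at most $C\delta/\tau^2=C\sqrt\delta$, and $f_c=\psi_c$ on all others. The last clause of (L) is immediate from (6), and (N) holds by duplication.

(b) We may assume that $v\neq w$ in every defining inequality. Apply the construction in (a) to the system
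$$|f(v)-f(w)\pm\rho\vartheta|\le\rho .$$
Its projection onto the $f$-coordinates and its section at $\vartheta=0$ both equal $K$, and $R=1$.

Place the base point at $0$, the point $y$ at $1$, and $u_c$ at distance $\lambda_cz(u)$ above $c^-$. Take as bags the base point, the endpoints of the initial wire, and the copies of the gadget, with their natural ancestry. This is a drawing in $\mathbb R$. Every inequality defining $K'$ is one of its Lipschitz inequalities, so (U) and (N) persist.

Any two vertices of the gadget that do not form a rung have a height difference bounded below independently of $\varepsilon$. For $\vartheta=0$ and large $M$, the function constructed in (a) therefore also satisfies the remaining Lipschitz inequalities. This proves (L). □

**Lemma 12.** *Let $\eta>0$.*

*(a) Every drawing in $\mathbb R$ is imitated within $\eta$ by an increasing drawing in $\mathbb R^2$.*

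*(b) Every increasing drawing in $\mathbb R^2$ is imitated within $\eta$ by the restriction of $\mathcal L$ to a finite subset of $\{x\in\mathbb R^3:|x|\le3\}$ with base point $0$. One can also require $\sum_cq_c^2\le\eta$.*

*Proof.* We treat both parts together. The given drawing lies in $\mathbb R^j$, with $j=1$ or $2$. The new one lies in $\mathbb R\times\mathbb R^j$, where the first coordinate is the height. The length of a wire always means its height difference.

*Step 1: the gadget.* Let $J_\beta=[0,1]$ for the root. To a node $\beta$ of depth $i\ge1$ assign concentric closed intervals $J_\beta\subset I_\beta$ with
$$|J_\beta|=\delta^{3i},\qquad|I_\beta|=\delta^{3i-2}.$$
For small $\delta$, we can make the intervals $I_\alpha$ of the children $\alpha$ of $\beta$ disjoint and interior to $J_\beta$.

The vertices *owned* by $\beta$ are the pairs $(z,v)$, where $v\in V_\beta$ and $z$ is an endpoint of $J_\beta$ or of one of these $I_\alpha$. The vertex $(z,v)$ is placed at $(z,x_v)$. The wires owned by $\beta$ are straight segments of two kinds.

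- Join consecutive vertices of $\beta$ with the same label $v$, except across an interval $I_\alpha$ with $v\in V_\alpha$.
- If $\beta$ is not the root, fix $u\in V_\beta\cap V_{\hat\beta}$. Let $z$ be an endpoint of $J_\beta$, and let $z'$ be the endpoint of $I_\beta$ on the same side. For $v\in V_\beta$, join $(z,v)$ to $(z',v)$ if $v\in V_{\hat\beta}$, and to $(z',u)$ otherwise. In the latter case, call the wire a *ramp*.

Let $\beta$ be the node nearest the root whose bag contains $v$, and let $i$ be its depth. The wires labelled $v$ at both ends form a path over $J_\beta$, the *line* of $v$. For $v\ne o$, let $v^*$ be its lowest vertex.

Send flow one along the line of $o$. For each $v\ne o$, divert flow $\delta^{3i}$ from the line of $u$ over $I_\beta$, and send it through the two ramps and the line of $v$. For small $\delta$, the line of $v$ retains flow at least $\delta^{3i}/2$ everywhere. Consequently,
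$$\text{every }\varphi\text{ oscillates by at most }(2\delta\mathcal E(\varphi))^{1/2}\text{ on each line.} \tag{7}$$
The coordinate $x$ varies only on ramps, so $\mathcal E(x)\le C\delta$.

*Step 2: test functions on the gadget.* Let $\psi\in K$. For each $\beta$, choose a 1-Lipschitz function $F_\beta$ on $\mathbb R^j$ with $F_\beta(x_v)=\psi(v)$ on $V_\beta$. By truncation, we may assume that $|F_\beta|\le C$ and that $F_\beta$ vanishes outside $\{|x|\le R\}$, where $R\ge\max|x_v|$. Take $F_\beta=0$ at the root.

Let $\chi_\beta$ equal one on $J_\beta$, vanish outside $I_\beta$, and be affine in between. Set
$$\Psi_\beta(z,x)=\sum_\alpha\chi_\alpha(z)\big(F_\alpha(x)-F_{\hat\alpha}(x)\big), \tag{8}$$
where $\alpha$ runs over the non-root nodes on the path from the root to $\beta$. For fixed $z$, this is a convex combination of the $F_\alpha$. It is therefore 1-Lipschitz in $x$, and it is $C_\delta$-Lipschitz in $z$.

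Define $\Psi$ on the vertices and wires owned by $\beta$ to be $\Psi_\beta$. At a vertex owned by an ancestor $\alpha$ of $\beta$ we have $\Psi_\beta=\Psi_\alpha$, so $\Psi$ is continuous on the graph. It vanishes at the poles and equals $\psi(v)$ on the line of $v$. Only ramps contribute to its energy, and hence
$$\delta^{-1}\sum_ew_e\int_e|d\Psi/dz|^2\,dz\le C\delta. \tag{9}$$

In case (b), no wire owned by $\beta$ enters the interior of a child's interval. Then $\Psi$ is the restriction of a single function on $\mathbb R^3$, namely the sum (8) over all non-root nodes, which has the same Lipschitz bounds. In this case, distinct wires meet in at most one point.

*Step 3: the rounds.* Start with the segment from $0$ to $(1,0)$. Place the gadget in the cell $c$ by the map
$$(z,x)\mapsto c^-+z(c^+-c^-)+\varepsilon\lambda_c(0,x). \tag{10}$$

At the start of each round, cut short pieces off both ends of every current wire. In case (b), also cut out short pieces around all points where it meets another current wire or a vertex. These pieces have total mass at most $\delta/M$, mass being divided in proportion to length. They are *retired* and take no part in later rounds. Call the remaining closed segments *strands*.

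Next choose a small $\kappa>0$. For each strand, choose a much smaller $\lambda$ that divides its length. The requirements on $\kappa$ and $\lambda$ appear below, and they depend only on what has already been constructed.

- In case (a), cut the strand into pieces of length $\lambda$ and duplicate each piece.
- In case (b), replace the strand by its translates by $(0,x)$, for $x\in3R\varepsilon\lambda\mathbb Z^2\cap[0,\kappa]^2$. Cut each translate into cells of length $\lambda$.

The cells obtained from a strand form its *bundle*, and they share its mass equally. For small $\kappa$, the whole construction stays in $\{|x|\le2\}$. In case (b), the cylinders $[0,1]\times\{|x|\le R\}$, placed by (10) in the cells of one round, have disjoint interiors and avoid all older vertices.

In case (a) we must specify the new tree. Its root holds $0$. The only child of the root holds $(1,0)$ and owns the initial wire. Each cell has a copy of the old tree, whose nodes hold and own the corresponding vertices and wires. When a wire is subdivided, its owner receives a new child holding all the subdivision points. The trees of the cells on that wire are attached below this child. The bag of a node consists of everything held by it and by its ancestors.

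Subdivision points have heights strictly inside the height interval of their wire, and that open interval contains no height from the owner's bag. It follows that positions are distinct within bags, so we obtain an increasing drawing. The endpoints of every wire, including retired ones, share a bag.

The *tilt* $\zeta$ of a wire is the slope of the coordinate $x$ along it. Cutting and translating preserve tilts. By (4) and the bound $\mathcal E(x)\le C\delta$, at all times
$$\sum_e m_e|\zeta_e|^2\le C\delta, \tag{11}$$
where the sum is over current and retired wires.

*Step 4: property (U).* Let $f\in K'$. In case (b), extend it to a 1-Lipschitz function on $\mathbb R^3$. The sum $\sum m_e\vartheta_e^2$ over current and retired wires is at most $\sum m_e(1+|\zeta_e|^2)\le2$.

Cutting a wire does not decrease this sum. Let $\bar\vartheta$ be the mean slope in a bundle. In case (a) it equals the slope of the strand. In case (b) the difference tends to zero with $\kappa$, uniformly in $f$. We may thus assume that replacing the slopes of the strands by the corresponding $\bar\vartheta$ changes the sum by at most $1/M$ per round. Adding up the variances, including those in (4), gives
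$$\sum_cm_c(\vartheta_c-\bar\vartheta)^2+\sum_c\pi_c\mathcal E(\varphi_c)\le3. \tag{12}$$

At an endpoint $z$ of $J_\beta$, the Lipschitz condition gives $|\varphi_c(z,v)-\varphi_c(z,w)|\le|x_v-x_w|$ for $v,w\in V_\beta$. By (7), we get $f_c\in(1+C\sqrt{\delta\mathcal E(\varphi_c)})K$. Now (12) yields (U) with error $C\sqrt\delta$.

*Step 5: property (L).* Given $\psi_c\in K$, we define $f$ inductively on the vertices and the current wires, starting with $f=0$. In case (b), call any two of these points *linked*. In case (a), two vertices are linked if they share a bag, and each point of a wire is linked to the vertices in its owner's bag.

After $i$ rounds, we maintain three properties:

1. $|df/dz|\le2\tau$ along the current wires;
2. the integral of $|df/dz|^2$ over the current wires, with respect to mass, is at most $C\delta i/M$;
3. $f$ is $(1+4\tau+i\delta/M)$-Lipschitz on linked pairs.

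In the next round, interpolate $f$ linearly between the subdivision heights of each strand. This gives a function $\bar f$ of the height alone, which we use on the whole bundle. Interpolation preserves properties 1 and 2.

Call a cell *good* if both its tilt and the slope of $\bar f$ on it are at most $\tau$ in size. In a good cell, add to $\bar f$ the function $\varepsilon\lambda_c\Psi$, built from $\psi_c$ in Step 2 and transported by (10). In the other cells, add nothing. We take $M$ so large that $C_\delta\varepsilon\le\tau$, enlarging $C_\delta$ to bound $|d\Psi/dz|$ along wires as well. Then property 1 is preserved. So is property 2, by (9), since the cross term vanishes as in (4).

For property 3, first consider a linked pair within one bundle. Each transported function $\varepsilon\lambda_c\Psi_\beta$ of a good cell is $(1+2\tau)$-Lipschitz. In case (a), a single such function, or zero, gives the added values at both points. In case (b), the added functions are $(1+2\tau)$-Lipschitz on $\mathbb R^3$ and their supports have disjoint interiors, so their sum has the same constant. Including $\bar f$, we obtain the constant $1+4\tau$ in both cases.

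For any other linked pair involving new points, replace each new point by the point of its strand at the same height. The resulting pair was linked before this round. Its distance is bounded below independently of $\kappa$ and $\lambda$, because of the pieces cut out in Step 3. Positions and values have moved by $O(\kappa)$, uniformly in the $\psi_c$. For small $\kappa$, the Lipschitz constant therefore increases by at most $\delta/M$. This completes the induction.

The final function lies in $(1+C\tau)K'$. It satisfies $f_c=\psi_c$ in good cells and $f_c=0$ in the others. By property 2 and (11), the latter have total weight at most $C\delta/\tau^2$. This proves (L).

*Step 6: property (N).* In case (a), this holds by duplication. In case (b), the cells of a bundle are indexed by a box in $\mathbb Z^3$, all of whose sides are of order $1/\lambda$ as $\lambda\to0$. Put
$$A_c=\frac{f(c^-)-\bar\vartheta\,z(c^-)}{\varepsilon\lambda},$$
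and let $\bar A$ be its mean over the bundle. For fixed $v$, the fraction in (5) equals
$$(A_c-\bar A)+z(v^*)\frac{\vartheta_c-\bar\vartheta}{\varepsilon}+\Big(\bar A+\bar\vartheta\,\frac{z(c^-)+\lambda z(v^*)}{\varepsilon\lambda}\Big). \tag{13}$$
We estimate the contributions of the three terms to (N).

By (12), $\sum\pi_c(\vartheta_c-\bar\vartheta)^2/\varepsilon^2\le3\delta$. The second term thus contributes at most $\sqrt{3\delta}$.

On each bundle, the third term is a combination of two fixed bounded arrays, with coefficients $O(1/\lambda)$. There are of order $\lambda^{-3}$ cells, each of weight $O(\lambda^3)$. By independence, the contribution is $O(\lambda^{1/2})$. We choose $\lambda$ so small that these contributions total at most $\delta/M$ per round. The same count gives $\sum q_c^2=O(\lambda)$ on the bundle, which proves the last assertion of (b).

For the first term, consider on each box the quadratic form
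$$D(A)=\sum\big(\delta^{-1}|\nabla_1A|^2+|\nabla_2A|^2+|\nabla_3A|^2\big).$$
The increments of $A$ in the height direction are $(\vartheta_c-\bar\vartheta)/\varepsilon$, and the other increments are at most $3R$. Hence $\sum\pi D(A)\le C$, where the sum is over bundles and $\pi$ is the common weight of the cells of a bundle.

In the discrete cosine basis, the eigenvalues of $D$ are at least $4(\xi_1^2/\delta+\xi_2^2+\xi_3^2)$, where $\xi$ runs over the box rescaled to $[0,1)^3$. For small $\lambda$, the sum of the reciprocals of the nonzero eigenvalues, divided by the number of cells, is therefore at most
$$g(\delta)=\int_{[0,1]^3}\frac{d\xi}{\xi_1^2/\delta+\xi_2^2+\xi_3^2}.$$
By the Cauchy–Schwarz inequality, the first term of (13) contributes at most $C\sqrt{g(\delta)}$. Since $|\xi|^{-2}$ is locally integrable in three dimensions, $g(\delta)\to0$ as $\delta\to0$. Summing over the finitely many $v$ proves (N). □

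**Corollary 13.** *Let $\|\cdot\|$ be an unconditional norm on $\mathbb R^k$, and let $\eta>0$. There are measures $\nu_1,\dots,\nu_k$ of mass less than $\eta^2$, with disjoint finite supports in $\{x\in\mathbb R^3:|x|\le3\}$, such that for all probability vectors $t$*
$$\Big|\Gamma\Big(\sum t_i\nu_i\Big)-\|\sqrt t\|\Big|\le\eta,\qquad\Gamma^*\Big(\sum t_i\nu_i\Big)\le\sqrt{\pi/2}\,\|\sqrt t\|+\eta .$$

*Proof.* By approximation, we may assume that the dual unit ball $B^*$ is a polytope. Take $N$ large, and divide $\{1,\dots,kN\}$ into blocks $T_1,\dots,T_k$ of size $N$. The set
$$K=\Big\{\theta\in\mathbb R^{kN}:\big(\max_{j\in T_i}|\theta_j|\big)_{i\le k}\in B^*\Big\}$$
is a system on $X=\{o\}$. Its support function is
$$H(h)=\Big\|\Big(\sum_{j\in T_i}|h_j|\Big)_{i\le k}\Big\|.$$

Apply Lemma 11(a) $kN$ times, and then Lemmas 11(b), 12(a) and 12(b). When the parameter $\theta_j$, $j\in T_i$, is removed, put the mass
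$$s_j^2=\frac{\pi t_i}{2N^2}$$
at the new point $y$. At every step, carry the existing measure along by $\mu\mapsto\tilde\mu$. The final measure has the form $\sum t_i\nu_i$. The supports are disjoint, and the last step makes the masses as small as required.

The accuracy of each imitation is chosen after all earlier ones. We can thus make the sum of all errors in Lemma 10 less than $\eta/2$, uniformly in $t$.

Apply (2) repeatedly, starting from the last system. For any noise with variance $\sum t_i\nu_i$, the expected supremum over $\mathcal L$ is at most $\eta/2$ plus an average of terms $EH(Y)$. In each term, the $Y_j$ are independent and centred with variances $s_j^2$, and they are Gaussian if the noise is. The sum $\sum_{j\in T_i}|Y_j|$ has variance at most $\pi/(2N)$. Its mean is at most $\sqrt{\pi t_i/2}$, and equals $\sqrt{t_i}$ in the Gaussian case. Unconditional norms are monotone in the moduli of the coordinates, so both upper bounds follow for large $N$.

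For the lower bound, choose $a\in B^*$ with $a_i\ge0$ and $\sum a_i\sqrt{t_i}=\|\sqrt t\|$. Every $\theta$ with $|\theta_j|\le a_i$ for $j\in T_i$ belongs to $K$. By the last clause of (L), each intermediate system contains $(0,\theta)$ whenever its remaining parameters satisfy these bounds. We may therefore apply (3) at every step, with $a_i$ at the step that removes $\theta_j$, $j\in T_i$. This gives
$$\Gamma\Big(\sum t_i\nu_i\Big)\ge\sqrt{2/\pi}\sum_i\sum_{j\in T_i}a_is_j-\eta=\|\sqrt t\|-\eta .\qquad\square$$

## References

[1] Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica* **4** 259–264.

[2] Andoni, A., Naor, A. and Neiman, O. (2018). Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.* **51** 657–700.

[3] Arcones, M. A. (1994). The central limit theorem for U-processes indexed by Hölder's functions. *Statist. Probab. Lett.* **20** 57–62.

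[4] del Barrio, E., Giné, E. and Matrán, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27** 1009–1071.

[5] Bobkov, S. and Ledoux, M. (2019). A simple Fourier analytic proof of the AKT optimal matching theorem. arXiv:1909.06193.

[6] Boedihardjo, M. T. (2025). Optimality of empirical measures as quantizers. arXiv:2508.02615.

[7] Caracciolo, S., Lucibello, C., Parisi, G. and Sicuro, G. (2014). Scaling hypothesis for the Euclidean bipartite matching problem. arXiv:1402.6993.

[8] Dilworth, S., Kutzarova, D., Ostrovskii, M. and Speckhofer, T. (2026). Quotients of $L_1$ by subsequences of the Haar system have cotype 2. arXiv:2609.31542.

[9] Dudley, R. M. (1999). *Uniform Central Limit Theorems*. Cambridge University Press.

[10] Fournier, N. and Guillin, A. (2013). On the rate of convergence in Wasserstein distance of the empirical measure. arXiv:1312.2128.

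[11] Giné, E. and Zinn, J. (1986). Empirical processes indexed by Lipschitz functions. *Ann. Probab.* **14** 1329–1338.

[12] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[13] Lee, J. R. and Raghavendra, P. (2010). Coarse differentiation and multi-flows in planar graphs. *Discrete Comput. Geom.* **43** 346–362.

[14] Nickl, R. (2006). Empirical and Gaussian processes on Besov classes. arXiv:math/0612706.

[15] Nickl, R. and Pötscher, B. M. (2007). Bracketing metric entropy rates and empirical central limit theorems for function classes of Besov- and Sobolev-type. *J. Theoret. Probab.* **20** 177–199.

[16] Strassen, V. and Dudley, R. M. (1969). The central limit theorem and $\varepsilon$-entropy. *Lecture Notes in Math.* **89** 224–231.

[17] van der Vaart, A. W. (1996). New Donsker classes. *Ann. Probab.* **24** 2128–2140.

[18] Weed, J. and Bach, F. (2017). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. arXiv:1707.00087.
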